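# A Pitman–Koopman–Darmois Theorem for Covariance Kernels of Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

The likelihood of a discretely sampled Gaussian process can occasionally be recovered from a fixed number of statistics, however many samples there are and wherever they are taken. We determine when this happens. For a family of scalar covariance kernels on a domain in $\mathbb R^k$, analytic in the parameter and separately on and off the diagonal, we prove a dichotomy. Either every kernel is a multiple of one fixed kernel plus a finite-rank term with fixed basis functions, or the dimension needed for a continuous sufficient statistic grows linearly with the number of samples. No Markov property, stationarity, or particular parametrization is assumed. For stationary processes and processes with stationary increments, the same families are the only ones with sufficient statistics of bounded dimension even if the sampling sites are stored at no cost. For linear Stochastic Differential Equations (SDEs) of any dimension, we prove the corresponding dichotomy with an explicit criterion on the transition covariances.

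# 1 Introduction

Gaussian process regression starts from a parametric family of covariance kernels and learns the parameter from the likelihood of the samples; see Rasmussen and Williams [1]. As a rule all the samples are kept, because the likelihood is recomputed from them at each new value of the parameter. Fendick [2] found an exception. For the multivariate Gaussian Markov process with stationary increments whose kernel is $s(\alpha-\beta t)$ for $s\le t$, he obtained sufficient statistics of fixed size that apply to arbitrarily spaced samples and can be updated at constant cost. He also remarked that he knew of no other discretely sampled multivariate SDE with closed-form maximum likelihood estimators.

We ask which families of kernels have sufficient statistics of this kind. Let $I\subset\mathbb R^k$ and $\Theta\subset\mathbb R^q$ be connected open sets. A *design* is a tuple $D=(t_1,\dots,t_n)$ of distinct *sites* in $I$, listed in increasing order when $k=1$. The designs of size $n$ form a connected open set $\Delta_n$. For a kernel $\Gamma$, let $\Gamma[D]$ denote the matrix with entries $\Gamma(t_i,t_j)$.

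A family $\{\Gamma_\theta:\theta\in\Theta\}$ of real symmetric kernels is *regular* if

1. every $\Gamma_\theta[D]$ is positive definite, and
2. $\Gamma_\theta(t,t)$ is real analytic on $\Theta\times I$ and $\Gamma_\theta(s,t)$ is real analytic on $\Theta\times\Delta_2$.

Nothing is assumed across the diagonal, not even continuity. The Matérn, squared exponential, rational quadratic, and fractional Brownian families are regular, with or without added observation noise.

Write $P_\theta[D]=\Gamma_\theta[D]^{-1}$. If a zero-mean Gaussian process takes the values $x\in\mathbb R^n$ on $D$, then minus twice its log-likelihood is, up to a constant,

$$\ell_\theta(D,x)=\log\det\Gamma_\theta[D]+x^\top P_\theta[D]\,x. \tag{1.1}$$

We call a continuous map $S:\Delta_n\times\mathbb R^n\to\mathbb R^d$ *sufficient* if every difference $\ell_\theta-\ell_{\theta'}$ is constant on every level set of $S$. This is the Fisher–Neyman criterion, required at every point, when the sites are part of the data. Let $d(n)$ be the least $d$ for which such a map exists for each sample size up to $n$. Thus $d(n)$ is the number of real quantities that must be stored to recover the likelihood from at most $n$ samples.

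Let $d_*(n)$ be the corresponding number when each design is treated as fixed and known, so that $S$ is a function of $x$ alone, chosen separately for each $D$. Both numbers are nondecreasing in $n$, and $d_*(n)\le d(n)\le(k+1)n$.

Fix $\theta_0\in\Theta$. Theorem 1 shows that $d(n)$ is bounded exactly when

$$\Gamma_\theta(s,t)=a_\theta\,\Gamma_{\theta_0}(s,t)+F(s)^\top\beta_\theta F(t) \tag{1.2}$$

for scalars $a_\theta>0$, symmetric matrices $\beta_\theta$, and one analytic function $F:I\to\mathbb R^r$. For every other regular family, $d(n)$ grows linearly. An overall variance and the covariance of finitely many random regression coefficients are therefore the only parameters whose likelihood can be kept exactly in bounded memory. Corollary 1 applies this to length scales, smoothness indices, and signal-to-noise ratios.

Theorem 2 shows that, for stationary processes and processes with stationary increments, (1.2) is necessary even for $d_*(n)$ to be bounded. Theorem 3 gives a complete criterion for multivariate linear SDEs with analytic coefficients. It includes Fendick's model, as well as families with no scalar counterpart.

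For independent observations, the theorem of Darmois [3], Koopman [4], and Pitman [5] says that sufficient statistics of fixed dimension characterize exponential families. Barankin and Maitra [6] treat observations that are not identically distributed, and Barndorff-Nielsen and Pedersen [7] treat merely continuous statistics. Their arguments use the fact that each observation contributes its own summand to the log-likelihood. In (1.1), the inverse and the determinant couple all the sites.

For Gaussian processes, the closest earlier results known to us are those of Arató [8], [9] on rational spectral densities. He found $(p+1)(p+2)/2$ sufficient statistics for an equally spaced autoregression of order $p$, and showed by example that in general their number grows. Seely [10] and Jensen [11] study linear covariance models for a single design, and Küchler and Sørensen [12] develop exponential families of stochastic processes. Waxman, Llorente, and Djurić [13] survey current methods for sequential Gaussian process inference. We know of no earlier classification of kernels by sufficiency under arbitrary sampling.

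That (1.2) admits a small sufficient statistic is a standard consequence of the matrix inversion lemma. Our contribution is the converse with its linear lower bound. The results concern exact summaries and zero-mean processes, and we do not classify vector-valued processes that are not Markov.

## 1.1 Organization of the Paper

Section 2 proves the dichotomy for scalar kernels. Section 3 treats known designs under stationarity or stationary increments. Section 4 treats multivariate linear SDEs and closes with examples.

# 2 Results for Scalar Gaussian Processes

The following is our main result.

*Theorem 1: Let $\{\Gamma_\theta\}$ be a regular family. If it has the form (1.2), then $d(n)\le(r+1)(r+2)/2$ for all $n$. If it does not, then there is a $c>0$ such that $d(n)\ge cn$ for all large $n$.*

Say that a function of $\theta$ and some other variables has *finite span* if the functions of $\theta$ obtained by fixing the other variables span a finite-dimensional space. Equivalently, it is a finite sum of products of a function of $\theta$ and a function of the other variables. The factors can be chosen analytic if the function is analytic.

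The proof rests on five lemmas. Unless the required dimension grows linearly, Lemma 2 shows that the kernel is a ratio of functions of finite span, Lemma 4 removes the denominator, and Lemma 5 produces (1.2). The first lemma is the classical rank argument, as in [7].

*Lemma 1: Let $D\in\Delta_n$ and $x\in\mathbb R^n$.*

*(a) The vectors $P_\theta[D]x$, $\theta\in\Theta$, span a space of dimension at most $d_*(n)+1$.*

*(b) The first derivatives of $\log\det\Gamma_\theta[D]$ in the coordinates of $D$, regarded as functions of $\theta$, span a space of dimension at most $d(n)+1$.*

*Proof:* Let $S$ be sufficient with values in $\mathbb R^d$, where $d=d(n)$. Suppose that the gradients in $(D,x)$ of $d+1$ functions $\ell_{\theta_j}-\ell_{\theta_0}$ are linearly independent at some point. These functions then separate the points of a small $(d+1)$-dimensional disc. So $S$ is continuous and injective on the disc, contrary to invariance of domain.

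Hence, at each point, the gradients of the $\ell_\theta$ span at most $d+1$ dimensions. Taking $x=0$ gives (b), since row rank equals column rank. The same argument with $D$ fixed gives (a), because the gradient in $x$ is $2P_\theta[D]x$. ∎

Let $\mathbb F$, $\mathbb K_n$, and $\mathbb L_n$ be the fraction fields of the rings of real analytic functions on $\Theta$, $\Delta_n$, and $\Theta\times\Delta_n$. When the subscript $\theta$ is omitted, $\Gamma[D]$ and $P=\Gamma[D]^{-1}$ are regarded as matrices over $\mathbb L_n$.

We will repeatedly use the following observation. Analytic functions $g_1,\dots,g_l$ on $\Theta\times\Delta_n$ are linearly dependent over $\mathbb K_n$ if and only if the functions $g_a(\cdot,D)$ are linearly dependent over $\mathbb R$ for every $D$. It is enough that this hold for all $D$ in a nonempty open set. Indeed, each of these conditions says that every determinant $\det\big(g_a(\theta_b,D)\big)$ vanishes identically in $D$. In particular, $\mathbb K_n$ and $\mathbb F$ are linearly disjoint over $\mathbb R$.

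Call an element of $\mathbb L_n$ *rational* if it lies in the field generated by $\mathbb K_n$ and $\mathbb F$, that is, if it is a ratio of analytic functions of finite span.

*Lemma 2: If some entry of $\Gamma[(t_1,t_2)]$ is not rational, then $4(d_*(n)+1)\ge\lfloor n/2\rfloor$ for all $n$.*

*Proof:* Let $g$ be that entry, and let $J=\{t_i,t_j\}$, $i<j$, be a pair of sites of $D\in\Delta_n$. Let $\mathbb E_J\subset\mathbb L_n$ be the field generated by $\mathbb K_n$ and the entries of $\Gamma[D\setminus J]$. We claim that $g(\theta,t_i,t_j)\notin\mathbb E_J$.

Otherwise $Q_1g=Q_2$, where $Q_1\ne0$ and $Q_2$ are polynomials in those entries with coefficients analytic on $\Delta_n$. Choose a point at which $Q_1\neq0$. Freeze the sites outside $J$ there, and let $(t_i,t_j)$ vary in a small open set. The monomials in $Q_1$ and $Q_2$ become finitely many functions of $\theta$ alone; let $\phi_1,\dots,\phi_l$ be a basis of their span. The functions

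$$\phi_1g,\dots,\phi_lg,\ \phi_1,\dots,\phi_l$$

are linearly dependent for each $(t_i,t_j)$ in the open set, and hence are dependent over $\mathbb K_2$. Since the $\phi_a$ are independent over $\mathbb K_2$, the relation can be solved for $g$. This makes $g$ rational, and the claim follows.

Let $\Omega$ be an algebraic closure of $\mathbb L_n$. In characteristic zero, the fixed field of $\operatorname{Aut}(\Omega/\mathbb E_J)$ is $\mathbb E_J$. So some automorphism $\tau_J$ of $\Omega$ fixes $\mathbb E_J$ pointwise and moves $g(\theta,t_i,t_j)$. The symmetric matrix

$$E_J=\Gamma[D]-\tau_J(\Gamma[D])$$

is nonzero and vanishes outside the rows and columns of $J$. Its rank is at most 4. Its range contains a nonzero vector supported in $J$: take a nonzero column indexed outside $J$ if there is one, and any nonzero column otherwise.

For $x\in\mathbb R^n$, let $V_x\subset\Omega^n$ be spanned by the vectors $P_\theta[D]x\in\mathbb K_n^n$, $\theta\in\Theta$. By Lemma 1(a), $\dim V_x\le d_*(n)+1$. Every linear form over $\mathbb K_n$ that annihilates these vectors annihilates $Px$, so $Px\in V_x$. Since $\tau_J$ fixes $\mathbb K_n$, also $\tau_J(P)x\in V_x$. Therefore

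$$E_J\,\tau_J(P)\,x=\Gamma[D]\big(\tau_J(P)-P\big)x\in\Gamma[D]\,V_x. \tag{2.1}$$

Take $\lfloor n/2\rfloor$ disjoint pairs $J$. A nonzero polynomial over $\Omega$ cannot vanish at all real points. We can therefore choose real vectors $x_1,\dots,x_4$ whose images under $E_J\tau_J(P)$ span the range of $E_J$ for each of these pairs. By (2.1), the space $\Gamma[D](V_{x_1}+\dots+V_{x_4})$ contains $\lfloor n/2\rfloor$ nonzero vectors with disjoint supports. ∎

To study denominators, fix a subfield $\mathbb F_0\subset\mathbb F$ that is finitely generated over $\mathbb R$, and put

$$R_n=\mathbb K_n\otimes_{\mathbb R}\mathbb F_0\subset\mathbb L_n .$$

An analytic function belonging to $R_n$ has finite span. Since $\mathbb F_0$ is the fraction field of a smooth $\mathbb R$-algebra, $R_n$ is a localization of a smooth $\mathbb K_n$-algebra. It is therefore a normal Noetherian domain.

By a *prime* we mean a prime ideal of height one. Each prime defines an order of vanishing on the fraction field of $R_n$, and an element with no pole at any prime belongs to $R_n$; see Theorem 11.5 of Matsumura [14].

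A derivative $\partial$ in one coordinate of one site maps $R_n$ into itself. We say that $\partial$ *moves* a prime $\mathfrak p$ if $\partial\mathfrak p\not\subset\mathfrak p$, and then that $\mathfrak p$ *depends on* that site. For a subset $J$ of the sites, let $R_J\subset R_n$ be the copy of $R_{|J|}$ formed from those sites. The argument for part (b) below is standard in differential algebra; see Chapter 1 of van der Put and Singer [15].

*Lemma 3: Let $g$ be a nonzero element of the fraction field of $R_n$.*

*(a) $\partial g/g$ has a pole at $\mathfrak p$ if and only if $\partial$ moves $\mathfrak p$ and $g$ has nonzero order there. In particular, if $g$ does not involve $t_j$, it has order zero at every prime that depends on $t_j$.*

*(b) Every prime depends on some site.*

*(c) Every prime of $R_J$ is the contraction of a prime of $R_n$. A prime of $R_n$ at which some nonzero element of the fraction field of $R_J$ has nonzero order contracts to a prime of $R_J$. In both cases, the two primes give the same zeros and poles on that fraction field and are moved by the same derivatives.*

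*(d) Suppose that $g$ has nonzero order at $\mathfrak p_1,\dots,\mathfrak p_l$, and that $\partial_a$ moves $\mathfrak p_b$ exactly when $a=b$. Then $\partial_1g,\dots,\partial_lg$ are linearly independent over $\mathbb K_n$.*

*Proof:* Write $g=u\pi^e$, where $u$ is a unit and $\pi$ is a uniformizer of the local ring at $\mathfrak p$. Then

$$\partial g/g=\partial u/u+e\,\partial\pi/\pi,$$

and $\partial$ moves $\mathfrak p$ exactly when $\partial\pi$ is a unit. This proves (a). Part (d) follows, because among the functions $\partial_bg/g$ only $\partial_ag/g$ has a pole at $\mathfrak p_a$, while nonzero elements of $\mathbb K_n$ are units.

For (b), choose a nonzero element $\sum_{a=1}^l\kappa_a\phi_a$ of $\mathfrak p$ with $\kappa_a\in\mathbb K_n$, $\phi_a\in\mathbb F_0$, $l$ minimal, and $\kappa_1=1$. If no derivative moves $\mathfrak p$, each derivative of this element is a shorter element of $\mathfrak p$ and so vanishes. The $\phi_a$ are independent by minimality, so the $\kappa_a$ are constant. The element then lies in $\mathbb F_0$ and is a unit, which is impossible.

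For (c), note that $R_n$ is free, hence faithfully flat, over $R_J$. By going-down and the dimension formula (Theorems 9.5 and 15.1 of [14]), a prime ideal minimal over $\mathfrak pR_n$ contracts to $\mathfrak p$ and has height one. Going-down also shows that a nonzero contraction of a prime has height one. The two valuations are then positive multiples of each other on the smaller field. Applying (a) in both rings to a uniformizer of the smaller prime shows that the same derivatives move both. ∎

*Lemma 4: If the entries of $\Gamma[(t_1,t_2)]$ are rational but $\Gamma_\theta(s,t)$ does not have finite span, then $d(n+1)+1\ge n/3$ for all $n\ge2$.*

*Proof:* Choose $\mathbb F_0$ so that these entries lie in the fraction field of $R_2$. At least one of them does not lie in $R_2$, so it has a pole at some prime $\mathfrak p$. By Lemma 3(b), there are two cases.

*Case 1: $\mathfrak p$ depends on both sites.* By Lemma 3(a), the pole belongs to the off-diagonal entry. Let $D\in\Delta_{n+1}$ and $i<j$. By Lemma 3(c), $\Gamma(t_i,t_j)$ has a pole at a prime that depends on $t_i$ and $t_j$ and on no other site. Apart from $\Gamma(t_j,t_i)$, every other entry omits one of these two sites and so has no pole there.

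The determinant of $\Gamma[D]$ is a quadratic polynomial in $\Gamma(t_i,t_j)$ whose leading coefficient, $-\det\Gamma[D\setminus\{t_i,t_j\}]$, has order zero. The determinant therefore has a pole. Applying Lemma 3(d) to disjoint pairs, and then Lemma 1(b), gives $d(n+1)+1\ge\lfloor(n+1)/2\rfloor$.

*Case 2: $\mathfrak p$ depends on one site only.* Here the poles might cancel in the determinant, so we compare designs of two consecutive sizes. Call the position $i$ *marked for size $l$* if $\det\Gamma[D]$, $D\in\Delta_l$, has a pole at a prime that depends on $t_i$ alone.

Take a design of $4n+1$ sites. Let $t$ be the middle site and $B$ the set of the others. By Lemma 3(c), some entry of the covariance matrix has a pole at a prime that depends on $t$ alone. Call a function *finite* if it has no pole at this prime. The entries of $\Gamma[B]$ are finite, and its principal minors have order zero.

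For $A\subset B$, let $w_A$ be the vector $\Gamma[A]^{-1}\Gamma(A,t)$, extended by zeros to $B$. The conditional variance at $t$ and the conditional covariances with $t$, given the samples on $A$, are

$$v(A)=\Gamma(t,t)-\Gamma(t,B)w_A=\frac{\det\Gamma[A\cup\{t\}]}{\det\Gamma[A]},\qquad c_A=\Gamma(B,t)-\Gamma[B]w_A. \tag{2.2}$$

The vector $c_A$ vanishes on $A$. For $u\in B\setminus A$, the usual update of a conditional variance gives

$$c_A(u)^2=\big(v(A)-v(A\cup\{u\})\big)\frac{\det\Gamma[A\cup\{u\}]}{\det\Gamma[A]}. \tag{2.3}$$

Fix $1\le i\le n$. Suppose that $i$ is not marked for size $n$, and that neither $i$ nor $i+1$ is marked for size $n+1$. Choose disjoint sets $A,A'\subset B$, each with $i-1$ sites listed before $t$ and $n-i$ after it. By Lemma 3(c), $v(A)$ and all the $v(A\cup\{u\})$ are finite, and likewise for $A'$. By (2.3), $c_A$ and $c_{A'}$ are finite. So is

$$w_A-w_{A'}=\Gamma[B]^{-1}(c_{A'}-c_A).$$

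The supports of $w_A$ and $w_{A'}$ are disjoint, so $w_A$ is finite. By (2.2), $\Gamma(B,t)$ and $\Gamma(t,t)$ are then finite. No entry has a pole, which is a contradiction.

Each $i\le n$ thus accounts for a marked position. Those for size $n$ are counted at most once, and those for size $n+1$ at most twice. One of the two sizes therefore has at least $n/3$ marked positions, and Lemmas 3(d) and 1(b) finish the proof. ∎

The last lemma uses the fact that a holomorphic function on a compact Riemann surface is constant.

*Lemma 5: If $\Gamma_\theta(s,t)$ has finite span but does not have the form (1.2), then there is an $r$ such that $(r+1)(d_*(n)+1)\ge n$ for all $n\ge2$.*

*Proof:* The kernels $\Gamma_\theta$ span a finite-dimensional space $\mathcal L$. Let $\mathcal L_0$ be its subspace of kernels of finite rank. Let $F_1,\dots,F_r$ be a basis for the span of the sections $L(\cdot,t)$ with $L\in\mathcal L_0$ and $t\in I$. Every $L\in\mathcal L_0$ equals $F(s)^\top\beta F(t)$ for some symmetric $\beta$.

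The function $F$ is analytic. To see this, let $L\in\mathcal L_0$ have rank $\rho$. Then $L[B]$ is nonsingular for a nonempty open set of $B\in\Delta_\rho$. For each such $B$, the sections of $L$ are combinations of the $L(\cdot,b)$, $b\in B$, and so are analytic off $B$. Two disjoint choices of $B$ give the assertion.

Choose a complement $\mathcal L_1$ of $\mathcal L_0$ that contains $\Gamma_{\theta_0}$, and write

$$\Gamma_\theta(s,t)=L_\theta(s,t)+F(s)^\top\beta_\theta F(t),\qquad L_\theta\in\mathcal L_1\setminus\{0\}. \tag{2.4}$$

If $\dim\mathcal L_1=1$, this is (1.2). The sign $a_\theta>0$ is obtained by testing $\Gamma_\theta[D]$ on a nonzero vector orthogonal to all the $F_a[D]=(F_a(t_i))_i$. Hence $\dim\mathcal L_1\ge2$.

The Zariski closure of the points $[L_\theta]$ in the complex projective space of $\mathcal L_1\otimes\mathbb C$ is irreducible, because $L_\theta$ is analytic on the connected set $\Theta$. It has more than one point, so it contains an irreducible projective curve through $[\Gamma_{\theta_0}]$. Let $C$ be the normalization of this curve. Locally on $C$ we can choose nonzero representatives $L_p\in\mathcal L_1\otimes\mathbb C$ that are holomorphic in $p$. Every $L_p$ has infinite rank, since otherwise its real and imaginary parts would lie in $\mathcal L_0\cap\mathcal L_1=\{0\}$.

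We first find a design $D\in\Delta_n$ such that

$$\operatorname{rank}L_p[D]\ge n-1\quad\text{for every }p\in C. \tag{2.5}$$

For any design, $\det L_p[D]$ is nonzero at a point above $[\Gamma_{\theta_0}]$. It therefore has finitely many zeros on $C$. Their total multiplicity depends only on $n$, and they vary continuously with $D$. Near a design with the largest number of distinct zeros, the zeros are given by finitely many continuous functions of $D$.

Suppose that (2.5) fails throughout such a neighborhood. Finitely many closed sets cannot cover it unless one has interior. So one of these functions, $p(D)$, satisfies $\operatorname{rank}L_{p(D)}[D]\le n-2$ on a product of small balls. There $p(D)$ is a zero of $\det L_p[D\setminus\{t_j\}]$ for each $j$. These zeros form a finite set that does not depend on $t_j$. By continuity, $p(D)$ is constant in each site, and so equals a constant $p$.

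By analyticity, all principal minors of $L_p$ of orders $n-1$ and $n$ now vanish. Take a largest design $B$, possibly empty, with $|B|\le n$ and $L_p[B]$ nonsingular. Then $|B|\le n-2$. The Schur complement of $L_p[B]$ in $L_p$ is a symmetric kernel whose principal minors of orders 1 and 2 vanish, so it is zero. Thus $L_p$ has finite rank, a contradiction. This proves (2.5).

Fix such a $D$. Choose $x\in\mathbb R^n$ outside the ranges of the finitely many singular matrices $L_p[D]$. Let $V\subset\mathbb R^n$ be spanned by all the vectors $P_\theta[D]x$ and $P_\theta[D]F_a[D]$. By Lemma 1(a),

$$\dim V\le(r+1)(d_*(n)+1).$$

For $\theta$ near $\theta_0$, put $z=L_\theta[D]^{-1}x$. By (2.4), $\Gamma_\theta[D]z$ is $x$ plus a combination of the $F_a[D]$, so $z\in V$. If $\lambda\in\mathbb R^n$ is orthogonal to $V$, it follows that

$$x^\top\operatorname{adj}(L[D])\,\lambda=0$$

for $L=L_\theta$ with $\theta$ near $\theta_0$. This homogeneous polynomial identity extends to all $\theta$, and then to every $L_p$.

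Let $\xi$ be a linear form on $\mathcal L_1\otimes\mathbb C$ that does not vanish identically on the curve. The vector

$$y(p)=\xi(L_p)\,L_p[D]^{-1}\lambda$$

does not depend on the choice of representative, and is meromorphic on $C$. It satisfies

$$\begin{pmatrix}L_p[D]\\ x^\top\end{pmatrix}y(p)=\begin{pmatrix}\xi(L_p)\lambda\\ 0\end{pmatrix}. \tag{2.6}$$

By (2.5) and the choice of $x$, the matrix in (2.6) has rank $n$ at every $p$. Hence $y$ is holomorphic on $C$, and so is constant. The hyperplane $\xi=0$ meets every projective curve, and at such a point (2.6) gives $y=0$. Therefore $y\equiv0$ and $\lambda=0$. We conclude that $V=\mathbb R^n$. ∎

*Proof of Theorem 1:* If (1.2) fails, then one of Lemmas 2, 4, and 5 applies and gives the linear lower bound.

Suppose that (1.2) holds. Let $\Phi$ be the $n\times r$ matrix with rows $F(t_i)^\top$, let $P_0=P_{\theta_0}[D]$, and put

$$M=\Phi^\top P_0\Phi,\qquad u=\Phi^\top P_0x,\qquad w=x^\top P_0x. \tag{2.7}$$

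The matrix inversion and determinant lemmas (Appendix A.3 of [1]) give

$$\ell_\theta=\log\det\Gamma_{\theta_0}[D]+(n-r)\log a_\theta+\log\det(a_\theta I_r+\beta_\theta M)+\frac{w-u^\top(a_\theta I_r+\beta_\theta M)^{-1}\beta_\theta u}{a_\theta}.$$

The first term does not depend on $\theta$. So $(M,u,w)$ is sufficient, and it has $(r+1)(r+2)/2$ distinct entries. ∎

The scalar case of Fendick's kernel is $\alpha\min(s,t)-\beta st$. Taking Brownian motion as the reference and $F(t)=t$, the statistics (2.7) become $t_n$, $x_n$, and $\sum_i(x_i-x_{i-1})^2/(t_i-t_{i-1})$, where $t_0=x_0=0$.

For kernels that decay with distance, the finite-rank term disappears.

*Corollary 1: Let $\Gamma_\theta(s,t)=\phi_\theta(t-s)$ be a regular family on $\mathbb R^k$, with $\phi_\theta(u)\to0$ as $|u|\to\infty$. Then $d(n)$ grows linearly unless the correlation function $\phi_\theta/\phi_\theta(0)$ is the same for all $\theta$.*

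*Proof:* If (1.2) holds, then $\psi=\phi_\theta-a_\theta\phi_{\theta_0}$ defines a kernel of rank at most $r$. Suppose $\psi(u)\ne0$. For $r+1$ widely separated points $s_i$, the matrix with entries $\psi(s_j+u-s_i)$ is close to $\psi(u)I_{r+1}$ and so is nonsingular. Hence $\psi=0$. ∎

In particular, an unknown length scale, smoothness index, or signal-to-noise ratio in a Matérn model requires linear memory. This is so even when a Kalman filter computes the likelihood at any single parameter value in bounded memory.

# 3 A Strengthening for Stationary Processes and Stationary Increments

Knowledge of the design can help. For

$$\Gamma_\theta(s,t)=\frac{\min(s,t)}{(1+\theta s)(1+\theta t)},\qquad \theta,s,t>0,$$

the form $x^\top P_\theta[D]x$ is a quadratic polynomial in $\theta$, so $d_*(n)\le2$. The kernel does not have finite span, so $d(n)$ grows linearly. We next show that translation invariance rules out such examples.

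A family is *stationary* if $\Gamma_\theta(s,t)=\phi_\theta(t-s)$. It has *stationary increments* if $I=(0,T)$ with $T\le\infty$ and

$$\Gamma_\theta(s,t)=\tfrac12\big(\gamma_\theta(s)+\gamma_\theta(t)-\gamma_\theta(|t-s|)\big),\qquad\gamma_\theta(0)=0. \tag{3.1}$$

*Theorem 2: Suppose that a regular family is stationary or has stationary increments. Then $d_*(n)$ is bounded if and only if the family has the form (1.2).*

*Proof:* Theorem 1 shows that (1.2) is sufficient. Conversely, let $\delta$ be an integer with $d_*(n)+1\le\delta$ for all $n$. By Lemma 2, we may choose $\mathbb F_0$ so that the entries of $\Gamma[(t_1,t_2)]$ lie in the fraction field of $R_2$. We first show that $\Gamma(t_1,t_2)$ has no pole at a prime that depends on both sites.

Suppose that it has one. Take $n>\delta(\delta+1)$. Let $J$ consist of the last $\delta+1$ indices, and let $A$ consist of the others. For each $j\in J$, the $j$th columns of the matrices $P_\theta[D]$ span at most $\delta$ dimensions over $\mathbb K_n$, by Lemma 1(a). So some nonzero $\lambda\in\mathbb K_n^n$ is orthogonal to all these columns. The nonzero vector $y=P\lambda$ vanishes on $J$, and hence

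$$y_A=\Gamma[A]^{-1}\lambda_A. \tag{3.2}$$

Fix $i\in A$ with $y_i\ne0$. By Lemma 1(a), the entries in row $i$ of $\Gamma[A]^{-1}$ span a space $Y$ of dimension at most $\delta$ over $\mathbb K_n$. They do not involve the sites in $J$. By (3.2), every first derivative of $y_i$ in those sites lies in $Y$.

For $j\in J$, Lemma 3(c) gives a prime $\mathfrak p_j$ that depends exactly on $t_i$ and $t_j$, and at which $\Gamma(t_i,t_j)$ has a pole. Row $j$ of the equation $\Gamma[D]y=\lambda$ reads

$$\Gamma(t_j,t_i)\,y_i=\lambda_j-\sum_{l\in A\setminus\{i\}}\Gamma(t_j,t_l)\,y_l .$$

By Lemma 3(a) and (3.2), the right side has no pole at $\mathfrak p_j$. So $y_i$ vanishes there. Lemma 3(d) now produces $\delta+1$ independent elements of $Y$, a contradiction.

Consider next the variogram

$$g(s,t)=\Gamma(s,s)+\Gamma(t,t)-2\Gamma(s,t).$$

Under either hypothesis it depends on the sites only through $t-s$. Its derivatives in corresponding coordinates of $s$ and $t$ are therefore negatives of each other. By Lemma 3(a) and (b), any prime at which $g$ has a pole depends on both sites. The diagonal terms have no pole at such a prime, so $\Gamma(s,t)$ would have one, and this has been excluded.

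Thus $g$ belongs to $R_2$ and has finite span. In the stationary case, $\Gamma(s,t)=\phi_\theta(0)-g(s,t)/2$. In the case of stationary increments, every $\gamma_\theta(u)$ with $0<u<T$ is a value of $g$. In both cases the kernel has finite span, and Lemma 5 gives (1.2). ∎

For stationary increments, the finite-rank term can be made explicit.

*Corollary 2: A regular family (3.1) has bounded $d_*(n)$ if and only if $\gamma_\theta=a_\theta\gamma_{\theta_0}+e_\theta$, where $a_\theta>0$ and the $e_\theta$ are even solutions, vanishing at zero, of a single nontrivial homogeneous linear differential equation with constant coefficients.*

*Proof:* Under (1.2), the function $e_\theta(u)=\gamma_\theta(|u|)-a_\theta\gamma_{\theta_0}(|u|)$ satisfies

$$e_\theta(t-s)=(F(t)-F(s))^\top\beta_\theta(F(t)-F(s)),$$

so it is analytic on $(-T,T)$. Differentiate any number of times in $s$ and then fix $s$. The result lies in the span of $1$, the $F_a(t)$, and the $F_a(t)F_b(t)$. The $e_\theta$ and all their derivatives therefore span a finite-dimensional space, which gives the differential equation.

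Conversely, given such an equation, that space is finite-dimensional and is closed under translation and reflection. A basis for it, together with the constant function, serves as $F$. ∎

Fendick's family is the case in which $\gamma_{\theta_0}(u)=u$ and the equation is $e'''=0$.

# 4 Multivariate Gaussian Markov Regression

For vector-valued processes, (1.2) is no longer necessary, as the matrix parameter $\alpha$ in [2] already shows. For linear SDEs, a condition on one determinant takes its place.

## 4.1 Sufficient Statistics

Let $X$ be the process of dimension $m$ that solves

$$dX(t)=\mu_\theta(t)X(t)\,dt+\sigma_\theta(t)\,dW(t),\qquad 0\le t<T, \tag{4.1}$$

where $X(0)$ is independent of $W$ and is zero-mean Gaussian with covariance $\Sigma_\theta$, possibly zero. Assume that $\mu$, $\sigma$, and $\Sigma$ are real analytic on a neighborhood of $\Theta\times[0,T)$. Let $\dot f_\theta=\mu_\theta f_\theta$ with $f_\theta(0)=I_m$, and put

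$$h_\theta(t)=\Sigma_\theta+\int_0^tf_\theta^{-1}\sigma_\theta\sigma_\theta^\top f_\theta^{-\top}\,du .$$

Then $f_\theta^{-1}X$ has independent increments and covariance $h_\theta(t)$ at time $t$; see Section 5.6 of Karatzas and Shreve [16]. We assume that $h_\theta(t)-h_\theta(s)$ is positive definite for $s<t$. This permits hypoelliptic equations.

The whole vector is sampled at each site of $I=(0,T)$. The definitions of $d(n)$ and $d_*(n)$, and Lemma 1, carry over with $x\in\mathbb R^{mn}$. For $s<t$, define

$$G_\theta(s,t)=f_\theta(s)\big(h_\theta(t)-h_\theta(s)\big)f_\theta(t)^\top=f_\theta(s)f_\theta(t)^{-1}\operatorname{Cov}_\theta\big(X(t)\mid X(s)\big). \tag{4.2}$$

*Theorem 3: For the family (4.1), $d(n)$ is bounded if and only if*

*(i) the entries of $G_\theta(s,t)$ have finite span, and*

*(ii) $\det G_\theta(s,t)=a_\theta\,b(s,t)$ for some functions $a$ and $b$.*

*In that case a sufficient statistic can be updated at constant cost per sample. Otherwise there is a $c>0$ such that $d(n)\ge cn$ for all large $n$.*

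*Proof:* We suppress $\theta$ and write $G_i=G(t_{i-1},t_i)$. Put $H_1=h(t_1)$ and $H_i=h(t_i)-h(t_{i-1})$ for $i\ge2$. With $z_i=f(t_i)^{-1}x_i$ and $z_0=0$,

$$x^\top Px=\sum_{i=1}^n(z_i-z_{i-1})^\top H_i^{-1}(z_i-z_{i-1}).$$

So $P$ is block tridiagonal. Using $H_i^{-1}+H_{i+1}^{-1}=H_i^{-1}(H_i+H_{i+1})H_{i+1}^{-1}$, we find

$$P_{i,i-1}=-G_i^{-1}\quad(1<i\le n),\qquad P_{ii}=G_i^{-1}\,G(t_{i-1},t_{i+1})\,G_{i+1}^{-1}\quad(1<i<n). \tag{4.3}$$

The blocks $P_{11}$ and $P_{nn}$ involve only the first two and the last two sites, respectively. Also,

$$\det\Gamma[D]=\det\big(f(t_1)h(t_1)\big)\,\det f(t_n)\prod_{i=2}^n\det G_i. \tag{4.4}$$

Suppose that (i) and (ii) hold. By Cramer's rule, the entries of $G^{-1}$ have finite span, and so do the entries of the blocks in (4.3). Their contribution to $x^\top Px$ is therefore

$$\sum_{j=1}^N\eta_j(\theta)S_j(D,x),$$

where $N$ and the $\eta_j$ do not depend on $n$, and each $S_j$ is a sum of continuous terms over consecutive pairs and triples of sites. By (ii) and (4.4), the statistic

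$$(S_1,\dots,S_N,\ t_1,t_2,t_{n-1},t_n,\ x_1,x_n)$$

is sufficient. A new sample adds to each $S_j$ two terms that are computed from that sample and the retained quantities.

For the converse, suppose first that the $(a,b)$ entry of $G^{-1}$ does not have finite span. By analyticity, it does not have finite span on any open set of pairs $(s,t)$. We can therefore choose $l$ pairs, in successive disjoint intervals, for which it gives linearly independent functions of $\theta$.

Follow each pair by a third site. Let $x$ be the $b$th unit vector at the first site of each triple and zero at the other sites. By (4.3), the negatives of these $l$ functions occur among the coordinates of $Px$. Lemma 1(a) gives $d_*(3l)+1\ge l$, so $d(n)$ grows linearly.

We may now assume that $G^{-1}$ has finite span. Choose $\mathbb F_0$ so that $g=\det G^{-1}$ belongs to $R_2$. If $g$ is not a unit, it vanishes at some prime, by Krull's principal ideal theorem. Using Lemma 3(b) and (c), transfer this prime to each of the disjoint pairs $(t_2,t_3),(t_4,t_5),\dots$ of interior sites. Each resulting prime depends on a site of its own pair and on no site outside that pair.

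The product $\prod_i g(t_{i-1},t_i)$ vanishes at all these primes, because every factor belongs to $R_n$. By (4.4), its logarithmic derivatives in the interior sites are those of $1/\det\Gamma[D]$. Lemmas 3(d) and 1(b) give $d(n)+1\ge\lfloor(n-2)/2\rfloor$, so again $d(n)$ grows linearly.

There remains the case in which $g$ is a unit. Rosenlicht [17] proved that an invertible regular function on a product of two irreducible complex varieties is a product of functions on the two factors. Here $g$ and $1/g$ lie in $A\otimes B$ for some finitely generated real algebras $A\subset\mathbb K_2$ and $B\subset\mathbb F_0$. Their complexifications are integral domains, since complex-valued analytic functions on a connected set have no zero divisors. Rosenlicht's theorem therefore gives (ii). Cramer's rule, applied to $G^{-1}$, then gives (i). ∎

## 4.2 Examples

For Fendick's kernel $s(\alpha-\beta t)$, we have $f(t)=I_m-t\beta\alpha^{-1}$ and $h(t)f(t)^\top=t\alpha$. Hence $G(s,t)=(t-s)\alpha$, and both conditions hold. The parameter $\beta$ is absent from $G$, which explains why its effect is confined to the ends of the sample.

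The drift can also enter $G$. Let $dX_1=\sigma\,dW$ and $dX_2=BX_1\,dt$, where $X_1$ and $X_2$ have dimensions $m_1$ and $m_2$. Let the positive definite matrix $\alpha=\sigma\sigma^\top$ and the matrix $B$ of full row rank both be unknown. With $u=t-s$, the entries of $G$ are polynomials in $(\alpha,B,u)$, and

$$\det G=\det\alpha\,\det(B\alpha B^\top)\,u^{m_1}(u^3/12)^{m_2}.$$

So Theorem 3 gives a sufficient statistic of fixed dimension.

Finally, the theorem yields families that constant linear changes of coordinates do not explain. Take $m=24$, $X(0)=0$, and $\mu=-\Lambda$, where $\Lambda$ is diagonal and its entries $\lambda_i$ take each of the values 1, 2, and 3 eight times. For constant positive definite $\alpha=\sigma\sigma^\top$,

$$G_{ij}(s,t)=\alpha_{ij}\,\frac{e^{\lambda_iu}-e^{-\lambda_ju}}{\lambda_i+\lambda_j}.$$

This is linear in $\alpha$, so (i) holds. The determinant is a Laurent polynomial in $e^u$ with exponents between $-48$ and $48$, and so has at most 97 coefficients. The matrices $\alpha$ form an open set of dimension 300. Near a point where the map from $\alpha$ to those coefficients has maximal rank, its level set is an analytic manifold of dimension at least 203. On a chart of this manifold (ii) also holds, so $d(n)$ is bounded.

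A constant linear change of coordinates between two of these processes must commute with $\Lambda$, and such matrices form a group of dimension only 192. The members of the family therefore cannot all be obtained from one of them in this way.
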